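\documentclass[pre,onecolumn,notitlepage,showkeys]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,braket}
\newtheorem{Def}{Definition}
\newtheorem{Lem}{Lemma}
\newtheorem{Thm}{Theorem}
\newcommand{\eM}{\mbox{$\epsilon$-machine}}
\newcommand{\eMs}{\mbox{$\epsilon$-machines}}
\newcommand{\hmu}{h_\mu}
\newcommand{\Start}{\bra{\delta_\pi}}

\begin{document}

\title{Spectral Complexity of Small $\epsilon$-Machines:\\
Mode Counts and Symmetry Collapse in Finite Mixed-State Presentations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When an \eM\ has finitely many mixed states, the spectral decomposition of
Riechers and Crutchfield writes its myopic entropy rate as a finite sum of
modes. We determine how long that sum can be. With $n$ states and any finite
alphabet, at most $D_n=\sum_{k=2}^n\binom nk I_k$ transient modes are needed,
where $I_k$ counts the involutions of $k$ objects. This is
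$\sqrt{n!}\,e^{O(\sqrt n)}$, regardless of the number of mixed states. The bound
is attained for every $n\ge2$, with distinct decay rates and at most $2n^2+2$
symbols. In the same class the largest symmetry-collapse index is also
$\sqrt{n!}\,e^{O(\sqrt n)}$, although a finite Markov order never exceeds
$\binom n2$. Over one fixed alphabet, the number of decay rates and the index can
each reach $n^{n/2}e^{-O(n)}$. Over the binary alphabet they can reach
$n^{\Omega(n)}$. These lower bounds concern the entropy sequence itself, and so
constrain every exact linear description of it.
\end{abstract}

\keywords{hidden Markov model, entropy convergence, mixed state, Jordan block,
symmetric group, Young tableau}

\maketitle

{\bf
The correlations of an $n$-state machine are built from at most $n$ modes. An
observer's approach to optimal prediction can involve far more, even when it has
a closed form. Here we count those modes for \eMs\ with finitely many mixed
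states. An observer who holds several candidate states sees them permuted by the
incoming symbols, and the symmetric group then controls the spectrum. This gives
a shorter route to the modes and shows that, in the worst case, none of them can
be removed.
}

\section{Introduction}

An observer who starts watching a stationary process predicts poorly at first
and improves as data arrive. The myopic entropy rate $\hmu(L)$, the uncertainty
in the $L$th symbol given the earlier ones, records the improvement. Riechers and
Crutchfield \cite{RC2}, extending Ref.~\cite{CER}, expressed it through the
transition matrix $W$ of the mixed-state presentation (MSP). When the MSP is
finite, the nonzero eigenvalues of $W$ supply decaying exponentials. The zero
eigenvalue supplies an ephemeral term whose duration is bounded by its index
$\nu_0(W)$, the \emph{symmetry-collapse index}. The same modes determine the
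excess entropy and its spectrum. The matrix can be much larger than the machine,
however. Their five-state Random--Random--XOR (RRXOR) Process already has $36$
mixed states. How much of this size does a closed form really need?

Earlier work addresses neighboring questions. The number of eigenvalues that
shape a power spectrum is at most the number of states \cite{FWN}. For finite
\eMs, $\hmu(L)$ converges exponentially \cite{TC}. A finite Markov order is a
synchronization delay \cite{James} and is at most quadratic in the number of
states \cite{BS}. Infinite MSPs are common and are treated by other means
\cite{JC}. For finite MSPs, Ref.~\cite{RC2} bounds the number of modes by the
size of $W$, and its tunable examples have $\nu_0(W)$ linear in the number of
states. We know of no earlier determination of the worst case for either
quantity.

We show that both grow as the square root of a factorial. An $n$-state \eM\ with
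a finite MSP needs at most
\begin{align}
D_n=\sum_{k=2}^n\binom nk I_k = 2,\ 10,\ 38,\ 136,\ 492,\ \ldots
\qquad(n=2,3,4,5,6,\ldots)
\label{eq:Dn}
\end{align}
modes to describe $\hmu(L)-\hmu$, where $I_k$ is the number of permutations of
$k$ objects that are their own inverse. Some machines need exactly this many. The
longest ephemeral term is found to within a factor of $n-1$. These statements
allow the alphabet to grow with $n$. One fixed alphabet still permits
$n^{n/2}e^{-O(n)}$ for each quantity, and two symbols permit $n^{\Omega(n)}$.

Several ingredients are borrowed. The balance condition in
\S\ref{sec:Reduction} is the twins property of weighted automata
\cite{Twins}. Splitting a random walk by irreducible representations is
standard for groups and monoids \cite{Diaconis,Steinberg}. The representations
of partial permutations are Munn's \cite{Munn}, and their Jucys--Murphy elements
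are also known \cite{Halverson}. Running a computation on several small automata
in parallel follows Kozen \cite{Kozen}. Representations of the symmetric group
have served as registers in quantum computing \cite{Balls}.

Section \ref{sec:Modes} defines the quantities to be bounded. Section
\ref{sec:Reduction} derives the upper bounds, and \S\ref{sec:Examples} checks
the reduction on familiar processes. Section \ref{sec:Visible} shows how to make
modes of $W$ appear in the entropy. Sections \ref{sec:Extremal} and
\ref{sec:Counter} then construct the extremal machines, first with growing
alphabets and then with a fixed one. An appendix carries out the binary recoding.
Each lemma and theorem is stated at the end of the derivation that proves it.

\section{Modes of Myopic Uncertainty}
\label{sec:Modes}

\subsection{Machines and mixed states}

A \emph{machine} has states $\{1,\dots,n\}$ with $n\ge2$, a finite alphabet, and
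nonnegative matrices $T^{(x)}$ whose sum $T$ is stochastic and irreducible. Its
stationary distribution $\pi$ is positive. All machines here are
\emph{unifilar}: each row of $T^{(x)}$ has at most one nonzero entry. A word $w$
therefore acts as a partial map $s\mapsto s\cdot w$. Matrices act on row vectors,
maps compose from left to right, and $|v|$ is the sum of the entries of $v$.

The \emph{mixed states} are the vectors $\pi T^{(w)}/|\pi T^{(w)}|$, for words
$w$ of positive probability. From mixed state $\eta$, symbol $x$ occurs with
probability $|\eta T^{(x)}|$ and leads to $\eta T^{(x)}/|\eta T^{(x)}|$. Summing
over symbols defines $W$. \emph{We assume throughout that there are finitely
many mixed states.}

Merging states that predict the same future turns a machine into the process's
\eM\ \cite{Equiv}. The new mixed states are linear images of the old ones, so
the MSP stays finite. Our constructions therefore need not be minimal.

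Let $H(\eta)$ be the entropy of the next symbol from $\eta$, and let $\delta_s$
be the point mass on state $s$. From Ref.~\cite{RC2} we take:
\begin{align*}
\hmu(L+1)=\Start W^L\ket{H}
\qquad\text{and}\qquad
\hmu=\sum_s\pi_sH(\delta_s)~,
\end{align*}
where $\Start$ is concentrated on the mixed state $\pi$. Put
$G(\eta)=H(\eta)-\sum_s\eta_sH(\delta_s)$. The average mixed state after $L$
steps is $\pi T^L=\pi$, so $\hmu(L+1)-\hmu=\Start W^L\ket G$.

Call a mixed state \emph{unsynchronized} if it is not a point mass, and let $U$
be the submatrix of $W$ on these states. By unifilarity the size of the support
never increases, and $G$ vanishes on point masses. Hence:
\begin{align}
\Delta(L)\equiv\hmu(L+1)-\hmu=\Start U^L\ket G~,\qquad L\ge0~.
\label{eq:Delta}
\end{align}

\subsection{Counting modes}

An eigenvalue of $W$ may have zero amplitude in $\Delta$, so we need a count that
belongs to the process. A polynomial $\sum_ja_jz^j$ \emph{annihilates} a sequence
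$\Delta$ if $\sum_ja_j\Delta(L+j)=0$ for all $L\ge0$.

\begin{Def}
The \emph{mode polynomial} $\Phi$ is the monic annihilator of $\Delta$ of least
degree. Its degree is the \emph{number of modes}, and its nonzero roots are the
\emph{decay rates}. The multiplicity $\nu$ of its root at zero is the
\emph{collapse time}.
\end{Def}

If $\Delta(L)=\bra uA^L\ket v$ for any matrix $A$, then $\Phi$ divides the
minimal polynomial of $A$. Thus $A$ has dimension at least $\deg\Phi$, and its
zero eigenvalue has index at least $\nu$. In particular, $\nu\le\nu_0(W)$.

A sequence with a nonzero annihilator splits uniquely into a \emph{persistent}
part, made of polynomials times exponentials, and an \emph{ephemeral} part of
finite support. The collapse time is the last $L$ at which the ephemeral part of
$\hmu(L)$ is nonzero. In the frequency domain, $\Phi$ is the denominator of
$E(z)-\hmu/(z-1)$, where $E(z)=\Start(zI-W)^{-1}\ket H$ is the function behind
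the excess-entropy spectrum of Ref.~\cite{RC2}.

We also use the monic polynomial $\Psi$ of least degree with $\Start\Psi(U)=0$.
It annihilates $\Start U^L\ket F$ for every function $F$ of the unsynchronized
mixed states. So $\Phi$ divides $\Psi$.

\subsection{Symmetric groups}

We need three classical facts about $S_k$ \cite{Sagan,OV}.
\begin{enumerate}
\item[(Y1)] Every finite-dimensional real representation is a direct sum of
irreducible ones $\rho_\alpha$, indexed by partitions $\alpha\vdash k$. Their
dimensions satisfy $\sum_\alpha f_\alpha=I_k$ and $\sum_\alpha f_\alpha^2=k!$.
The matrices $\rho_\alpha(\sigma)$ span all real $f_\alpha\times f_\alpha$
matrices. They sum to zero unless $\rho_\alpha$ is trivial.
\item[(Y2)] The representation $\rho_\alpha$ has a basis $\{v_t\}$ indexed by the
standard Young tableaux $t$ of shape $\alpha$. The Jucys--Murphy element
$J_i=\sum_{j<i}(j\;i)$ multiplies $v_t$ by the \emph{content} $\kappa_i(t)$,
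which is the column minus the row of the box holding $i$. The list of contents
determines $t$, including its shape.
\item[(Y3)] If $i$ and $i+1$ share neither a row nor a column of $t$, then
exchanging them gives a standard tableau $t'$, and
$v_t\,(i\;\,i{+}1)=a\,v_t+a'v_{t'}$ with $a'\ne0$.
\end{enumerate}

Alongside $D_n$, define:
\begin{align*}
K_n=\sum_{k=2}^n\binom nk\max_{\alpha\vdash k}f_\alpha~.
\end{align*}
Let $p(n)=e^{O(\sqrt n)}$ be the number of partitions of $n$. By (Y1),
$\max_{\alpha\vdash n}f_\alpha\ge\sqrt{n!/p(n)}$ and $I_k\le\sqrt{k!\,p(k)}$.
Also $\binom nk\sqrt{k!}\le\sqrt{n!}\;n^{(n-k)/2}/(n-k)!$. Summing over $k$ gives:
\begin{align}
\sqrt{n!/p(n)}\le K_n\le D_n\le\sqrt{n!\,p(n)}\;e^{\sqrt n}~.
\label{eq:Growth}
\end{align}
Both numbers are therefore $\sqrt{n!}\,e^{O(\sqrt n)}$.

\section{Reducing the Synchronizing Dynamic}
\label{sec:Reduction}

The size of a finite MSP has no bound in terms of $n$ alone. For instance, many
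symbols may each send $1\mapsto2$ and $2\mapsto3$ with different probability
ratios, while all other symbols synchronize. We now show that such variety in the
mixed states cannot produce arbitrarily many modes.

\subsection{Balanced cycles}

Suppose that a word $w$ fixes two states $s$ and $s'$. For $j\ge n$, the vector
$\pi(T^{(w)})^j$ is supported on periodic points of the partial map $w$. The only
periodic point sent to $s$ is $s$ itself. Each further copy of $w$ thus
multiplies the positive entry at $s$ by $\Pr(w|s)$, and likewise for $s'$. Since
the MSP is finite, the ratio of these entries takes finitely many values. Hence:
\begin{align}
s\cdot w=s\ \text{ and }\ s'\cdot w=s'
\quad\Longrightarrow\quad\Pr(w|s)=\Pr(w|s')~.
\label{eq:Twins}
\end{align}

For $2\le k\le n$, let $\mathcal G_k$ be the directed graph on $k$-element sets
of states with an edge $A\xrightarrow{x}B$ whenever $x$ maps $A$ bijectively onto
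$B$. List each set in increasing order. The edge then defines a permutation
$\sigma_{A,x}\in S_k$. Give it the geometric-mean weight:
\begin{align*}
g_{A,x}=\Bigl(\prod_{s\in A}\Pr(x|s)\Bigr)^{1/k}~.
\end{align*}
The $A\times B$ block of $T^{(x)}$ equals $g_{A,x}M_{A,x}$. Here $M_{A,x}$ has the
same pattern of nonzero entries as the permutation matrix $P_{\sigma_{A,x}}$, and
those entries have product one.

Fix a strongly connected component $C$ of $\mathcal G_k$ and a vertex $A_0\in C$.
Let $\Gamma$ be the monoid of products $M_w$ along closed walks at $A_0$. If
$M_w\in\Gamma$ is diagonal, Eq.~\eqref{eq:Twins} makes its diagonal entries
equal, and so $M_w=I$. Every element of $\Gamma$ therefore has finite order, and
$\Gamma$ is a group. Its elements are determined by their patterns, so it is
finite.

The positive vector $y_{A_0}=\sum_{M\in\Gamma}(1,\dots,1)M$ is fixed by $\Gamma$.
For $A\in C$, put $y_A=y_{A_0}M_w$, where $w$ is any walk from $A_0$ to $A$. The
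choice of $w$ does not matter: for a fixed return walk $w'$ we have
$y_{A_0}M_w=y_{A_0}M_{w'}^{-1}$. Consequently $y_AM_{A,x}=y_B$ on every edge of
$C$. With $Y_A=\operatorname{diag}(y_A)$, this reads:
\begin{align}
Y_AM_{A,x}=P_{\sigma_{A,x}}Y_B~.
\label{eq:Gauge}
\end{align}
After a change of scale, then, the symbols inside a component simply permute the
observer's weights.

\subsection{Irreducible blocks}

For $\alpha\vdash k$, define a block matrix $Z_\alpha$, with blocks indexed by
$k$-element sets, by:
\begin{align}
(Z_\alpha)_{A,B}=\sum_{x:\,A\xrightarrow{x}B}g_{A,x}\,\rho_\alpha(\sigma_{A,x})~.
\label{eq:Z}
\end{align}
It has dimension $\binom nkf_\alpha$ and is read directly from the machine. Let
$Z_\alpha[C]$ be its principal submatrix on $C$.

Let $U_C$ be the submatrix of $U$ on mixed states with support in $C$. On its
support $A$, write such a state uniquely as $\eta=u_\eta\,\xi Y_A$, with
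$u_\eta>0$ and $\xi$ a probability vector. Label it by $(A,\xi)$. Along an edge
of $C$, Eq.~\eqref{eq:Gauge} gives:
\begin{align*}
\eta T^{(x)}=u_\eta\,g_{A,x}\,\xi P_{\sigma_{A,x}}Y_B~.
\end{align*}
The next mixed state $\eta'$ has label $(B,\xi P_{\sigma_{A,x}})$, and the
transition probability is $g_{A,x}u_\eta/u_{\eta'}$. A diagonal similarity
removes the factors $u_\eta$. What remains of $U_C$ is the operator:
\begin{align}
(A,\xi)\longmapsto\sum_{A\xrightarrow{x}B\text{ in }C}
g_{A,x}\,(B,\xi P_{\sigma_{A,x}})~.
\label{eq:Skew}
\end{align}

Let $\Xi$ be the finite set of all rearrangements of the vectors $\xi$ that
occur. Equation \eqref{eq:Skew} defines an operator on
$\mathbb R^C\otimes\mathbb R^\Xi$, in which the actual labels span an invariant
subspace. Decomposing the $S_k$-representation $\mathbb R^\Xi$ by (Y1) turns this
operator into a direct sum of copies of the $Z_\alpha[C]$. So the minimal
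polynomial of $U_C$ divides:
\begin{align*}
\Theta_C(z)=\operatorname*{lcm}_{\alpha\vdash k}\ \det\bigl(zI-Z_\alpha[C]\bigr)~.
\end{align*}
Each root of $\Theta_C$ has multiplicity at most $|C|\max_\alpha f_\alpha$.

Every other transition either shrinks the support or moves it to a later
component of $\mathcal G_k$. Thus $U$ is block triangular, and its minimal
polynomial divides $\prod_k\prod_C\Theta_C$. Each $Z_\alpha$ is block triangular
too, so $\prod_C\det(zI-Z_\alpha[C])=\det(zI-Z_\alpha)$. Finally, the block of $W$
on point masses is either empty or equal to $T$, whose zero eigenvalue has index
at most $n-1$. We have proved the following.

\begin{Thm}
\label{thm:Upper}
For an $n$-state unifilar machine with a finite MSP, the minimal polynomial of
$U$, and hence the mode polynomial, divides:
\begin{align*}
\prod_{k=2}^n\ \prod_{\alpha\vdash k}\det(zI-Z_\alpha)~.
\end{align*}
In particular, there are at most $D_n$ modes. Moreover, every eigenvalue of $U$
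has index at most $K_n$, so $\nu\le K_n$ and $\nu_0(W)\le K_n+n-1$.
\end{Thm}

The same polynomial annihilates the myopic state uncertainty of Ref.~\cite{RC2},
since the entropy of a mixed state also vanishes on point masses.

\subsection{Trees and cycles}

If the Markov order $R$ is finite, then $\Phi=z^R$. All words of length $R$ then
synchronize the \eM\ \cite{James}, so $\mathcal G_2$ has no cycle. This gives the
familiar bound $R\le\binom n2$.

More generally, Ref.~\cite{RC2} attributes zero eigenvalues mainly to tree-like
parts of the MSP. Those parts have limited depth. If a path visits the same
support twice, the word between the visits gives an element of $\Gamma$.
Repeating that word returns every mixed state with this support to itself. A path
therefore contains fewer than $2^n$ mixed states that lie on no cycle. The
collapse times constructed below are far longer than $2^n$. They come from
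cancellation among paths.

\section{Examples}
\label{sec:Examples}

In the Even Process, the symbol $1$ exchanges the two states, which emit it with
probabilities $p$ and $1$. The graph $\mathcal G_2$ is a single loop of weight
$\sqrt p$. The trivial and sign representations of $S_2$ give the eigenvalues
$\pm\sqrt p$.

In the $(2\text{-}1)$-GP-$(2)$ Process, treated in the appendix of
Ref.~\cite{RC2}, the same loop is the only cycle in any $\mathcal G_k$. The only
possible decay rates are again $\pm\sqrt p$, as found there from eight mixed
states.

In the RRXOR Process, take a triple with one state in each phase. It has exactly
one outgoing edge, because the XOR state permits one symbol. The edge has weight
$(\frac12\cdot\frac12\cdot1)^{1/3}$. This recovers the modulus $(1/4)^{1/3}$ that
Ref.~\cite{RC2} obtains from the $36$-state MSP.

\section{Making Modes Visible}
\label{sec:Visible}

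For a lower bound, a mode must be excited by $\Start$ and detected by $\ket G$.
We arrange these separately.

\subsection{Splitting a reset}

A \emph{reset} is a symbol whose matrix has a single nonzero column. Suppose that
every state $s$ emits a certain reset with probability $b_s>0$. Split it into two
symbols with the same target, emitted with probabilities $\theta_s$ and
$b_s-\theta_s$, where $0<\theta_s<b_s$. This leaves $\pi$, the mixed states, $W$,
and $\Psi$ unchanged. With $H_2$ the binary entropy, $G$ becomes:
\begin{align}
G_\theta(\eta)=G(\eta)+\phi_\eta(\eta\cdot\theta)
-\sum_s\eta_s\,\phi_{\delta_s}(\theta_s)~,
\qquad
\phi_\eta(u)=(\eta\cdot b)\,H_2\Bigl(\frac{u}{\eta\cdot b}\Bigr)~.
\label{eq:Probe}
\end{align}

Let $\bra\beta\ne0$ be a real vector on the unsynchronized mixed states. We claim
that $\braket{\beta|G_\theta}$ is not constant in $\theta$. The argument is the
usual one for functions of linear forms \cite{DS}. Choose $\eta$ with
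$\beta_\eta\ne0$. For each other mixed state or point mass $\eta'$, choose a
direction $e$ with $\eta'\cdot e=0$ and $\eta\cdot e\ne0$. This is possible since
distinct probability vectors are not proportional. Differentiate once along each
of these directions. Only a nonzero multiple of a derivative of $\phi_\eta$
survives. It does not vanish identically, because $\phi_\eta$ is not a polynomial.

The function $\braket{\beta|G_\theta}$ is real analytic, so it takes any given
value only on a set of measure zero. Apply this to $\bra\beta=\Start f(U)$ for
each of the finitely many proper monic real divisors $f$ of $\Psi$. For almost
every $\theta$, none of them annihilates the sequence $\Delta_\theta$ of the
split machine. The same holds after subtracting a fixed sequence.

\begin{Lem}
\label{lem:Probe}
Suppose that a machine with a finite MSP has a reset emitted by every state. For
almost every splitting $\theta$, the mode polynomial is $\Psi$. For each fixed
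$\theta'$ and almost every $\theta$, the least annihilator of
$\Delta_\theta-\Delta_{\theta'}$ is also $\Psi$.
\end{Lem}

\subsection{Partial permutations}

A \emph{partial permutation} $\sigma$ is an injective partial map of the states.
Its \emph{rank} is the size of its domain, and $P_\sigma$ is its $0$--$1$ matrix.
Suppose that each symbol of a machine is either a reset or has a matrix
$c_xP_{\sigma_x}$. Then every mixed state is a point mass or is proportional to
some $\pi P_\sigma$. The MSP is therefore finite.

For $\alpha\vdash k$, let $\hat\rho_\alpha(\sigma)$ be the following block matrix
on $k$-element sets. If $\sigma$ maps $A$ bijectively onto $B$, its $(A,B)$ block
is $\rho_\alpha$ of the induced permutation. All other blocks are zero. Then
$\hat\rho_\alpha(\sigma\sigma')=\hat\rho_\alpha(\sigma)\hat\rho_\alpha(\sigma')$.
The direct sum $\hat\rho$ over all $2\le k\le n$ and $\alpha\vdash k$ has
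dimension $D_n$. It vanishes on partial permutations of rank at most one.

Take any $N$ partial permutations $\sigma_x$ with weights $c_x>0$, and put:
\begin{align*}
Z=\sum_xc_x\,\hat\rho(\sigma_x)~.
\end{align*}
Choose a positive probability vector $\pi$ whose ratios $\pi_i/\pi_j$, $i\ne j$,
are all different. Rescale the weights by a common factor so that every entry of
$Q=\sum_xc_xP_{\sigma_x}$ is below $\min_j\pi_j$. Set
$T^{(x)}=c_xP_{\sigma_x}$. For each state $j$, add a reset to $j$ that state $s$
emits with probability $\pi_j-Q_{sj}>0$. Every row of $T$ is now $\pi$, which is
thus the stationary distribution.

An unsynchronized mixed state $\eta\propto\pi P_\sigma$ determines $\sigma$,
since the ratio of any two nonzero entries identifies where they came from. So
$F(\eta)=\hat\rho(\sigma)/|\pi P_\sigma|$ is a well-defined matrix-valued
function. A word $w=x_1\cdots x_L$ in the first $N$ symbols has probability
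$c_{x_1}\cdots c_{x_L}|\pi P_{\sigma_w}|$, and all other words synchronize. Hence:
\begin{align*}
\sum_\eta\bigl(\Start U^L\bigr)_\eta\,F(\eta)
=\sum_wc_{x_1}\cdots c_{x_L}\,\hat\rho(\sigma_w)=Z^L~.
\end{align*}
It follows that $\Psi(Z)=0$. Splitting one reset and applying
Lemma~\ref{lem:Probe} gives the next result.

\begin{Lem}
\label{lem:Realize}
Given $N$ positively weighted partial permutations of $n$ states, the weights can
be scaled by a common factor so that the following holds. Some $n$-state machine
with a finite MSP and at most $N+n+1$ symbols has a mode polynomial divisible by
the minimal polynomial of $Z$.
\end{Lem}

\section{Extremal Machines}
\label{sec:Extremal}

\subsection{The most decay rates}

Let $e_i$ be the identity map restricted to the states other than $i$, and extend
$\hat\rho$ linearly. Then $\hat\rho(1-e_i)$ projects onto the blocks $A$ that
contain $i$. Consider also:
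\begin{align*}
\hat J_i=\sum_{j<i}(1-e_i)(1-e_j)\,(j\;i)~.
\end{align*}
The matrix $\hat\rho(\hat J_i)$ is block diagonal. It vanishes on $A$ if
$i\notin A$, and it acts as $J_a$ if $i$ is the $a$th smallest element of $A$.

By (Y2), these $2n$ matrices are diagonal in the basis of pairs $(A,t)$, where
$t$ is a standard tableau with $|A|$ boxes. The eigenvalues of the $1-e_i$
determine $A$ and are not all zero. Those of the $\hat J_i$ then determine $t$.
A generic real linear combination thus has $D_n$ distinct nonzero eigenvalues.

Expanded, this combination involves $N\le1+n+4\binom n2$ partial permutations.
Some coefficients may be negative. However, $\det Z$ times the discriminant of
the characteristic polynomial of $Z$ is a polynomial in these $N$ coefficients.
We have just found a point where it is nonzero. It is therefore nonzero at some
point with all coefficients positive.

Lemma~\ref{lem:Realize} now supplies a machine with at least $D_n$ distinct decay
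rates, and Theorem~\ref{thm:Upper} allows no more. None of its states can be
merged, since $D_n$ increases strictly with $n$.

\begin{Thm}
\label{thm:Exact}
For every $n\ge2$, the largest number of modes of an $n$-state \eM\ with a finite
MSP is exactly $D_n$. It is attained with $D_n$ distinct decay rates and at most
$2n^2+2$ symbols.
\end{Thm}

Every transposition is a symbol of these machines, so they have at least $n!$
mixed states. Their state dynamic $T$ has only the eigenvalues $0$ and $1$. None
of the $D_n$ decay rates appears in a correlation function.

\subsection{The longest collapse}

Choose $k\ge2$ and $\alpha\vdash k$ to maximize $\binom nkf_\alpha$. The maximum
is at least $K_n/(n-1)$. We may take $\rho_\alpha$ nontrivial, replacing the
trivial representation by the sign if necessary.

A partial permutation of rank $k$ gives $\hat\rho_\alpha$ a single nonzero block.
By (Y1), these matrices span all real matrices of dimension $\binom nkf_\alpha$.
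Some real combination of them is thus one nilpotent Jordan block of that size.
Also by (Y1), the sum of all rank-$k$ partial permutations is sent to zero by
$\hat\rho_\alpha$. Adding a large multiple of this sum makes every coefficient
positive and leaves the Jordan block intact. Lemma~\ref{lem:Realize},
Theorem~\ref{thm:Upper}, and Eq.~\eqref{eq:Growth} give the following.

\begin{Thm}
\label{thm:Index}
Among \eMs\ with at most $n$ states, a finite MSP, and an unrestricted finite
alphabet:
\begin{align*}
\frac{K_n}{n-1}\le\max\nu\le K_n
\qquad\text{and}\qquad
\frac{K_n}{n-1}\le\max\nu_0(W)\le K_n+n-1~.
\end{align*}
Both maxima are $\sqrt{n!}\,e^{O(\sqrt n)}$.
\end{Thm}

\section{Counting with Tableaux}
\label{sec:Counter}

The last construction used a very large alphabet, with a free parameter for each
symbol. A fixed alphabet leaves only $O(n)$ parameters, so the cancellations must
come from the machine's structure. We build a machine whose synchronizing dynamic
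runs a program. The program steps through Young tableaux one at a time.

\subsection{Programs as machines}

Fix $q\ge2$ and put $m=q(q+1)/2$. The \emph{data cells} are $0,1,\dots,m$,
together with two sign cells. Three permutations act on them. The rotation
$\omega$ sends $i\mapsto i-1$ for $2\le i\le m$ and $1\mapsto m$. The exchange is
$\chi=(0\;m)$. The flip $\varepsilon$ swaps the sign cells. Note that:
\begin{align}
\omega^j\chi\,\omega^{m-j}=(0\;j)~,\qquad1\le j\le m~.
\label{eq:Wheel}
\end{align}

A \emph{program} has a finite flow chart with a start node, and finitely many
counters with range $\{0,\dots,4q\}$ and prescribed initial values. Each edge of
the chart carries one instruction. It may change a counter by $\pm1$, require a
counter to be zero, require one to be nonzero, apply $\omega$, $\chi$, or
$\varepsilon$, or do nothing. A \emph{run} is a walk $w$ from the start node that
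meets all requirements and keeps the counters in range. Let $\tau_w$ be the
product of its data permutations. Our chart and number of counters will not
depend on $q$, which is supplied as the initial value of one counter.

The associated machine has a state for each data cell, each value of each
counter, and each node of the chart, plus one \emph{hub}. These sets are placed
side by side, giving $m+O(q)$ states. Each edge of the chart is a symbol and acts
as a partial permutation. On the nodes it maps its source to its target and is
undefined elsewhere. On the counters and data cells it performs its instruction
and fixes whatever the instruction does not mention. A requirement acts as the
identity restricted to the permitted values. These symbols are undefined at the
hub, and each has probability $c$ wherever it is defined.

The hub emits entry symbols, also with probability $c$ each. They lead to cell
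$0$, to one sign cell, to the initial value of each counter, and to the start
node. With $c$ small, every state gives its remaining probability to a reset $r$
that leads to the hub. Discard any counter values or nodes that cannot be reached
from the hub. The result is a machine with a finite MSP and an alphabet
independent of $q$.

The ratio $\pi_s/\pi_{\text{hub}}$ is the sum of $c^{\text{length}}$ over paths
from the hub to $s$ that avoid $r$. As $c\to0$, it has order
$c^{\operatorname{dist}(s)}$, where $\operatorname{dist}(s)$ is the distance from
the hub. Cells $0,m,m-1,\dots,1$ lie at distances $1,2,\dots,m+1$, and the sign
cells at distances $1$ and $2$. Within each counter, and within the chart, only
the initial state lies at distance $1$. Fix $c$ so small that states at different
distances have different stationary weights.

For a word $w$ of instructions, $\pi T^{(w)}=c^{|w|}\pi P_{\sigma_w}$. The total
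weight of $\pi P_{\sigma_w}$ on the data cells does not depend on $w$, so the
mixed state determines this vector exactly. Its entries on the data cells reveal
$\tau_w$. In each counter and in the chart, its entries reveal whether the initial
state's weight has survived and, if so, where it is. All of these weights survive
exactly when $w$ is a run.

Let $F$ be any real function of the data permutation. Assign to the mixed state
of $w$ the value $F(\tau_w)/|\pi P_{\sigma_w}|$ if $w$ is a run ending at the
start node, and zero otherwise. We have just seen that this is well defined. Words
containing $r$ or an entry symbol synchronize. Therefore $\Psi$ annihilates:
\begin{align}
S_F(L)=c^L\sum_{\substack{\text{runs }w\text{ of length }L\\
\text{ending at the start node}}}F(\tau_w)~.
\label{eq:Runs}
\end{align}

\subsection{A register of tableaux}

Let $\alpha=(q,q-1,\dots,1)\vdash m$. Its $j$th antidiagonal has $j$ boxes. Fill
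that antidiagonal with the numbers $\binom j2+1,\dots,\binom{j+1}2$ in any order.
Every such filling is standard, since moving right or down leads to the next
antidiagonal. The number of these \emph{layered} tableaux is:
\begin{align*}
d=\prod_{j=1}^qj!~.
\end{align*}
The content list of a layered tableau consists of $q$ blocks. Block $j$ is an
arbitrary ordering of the $j$ values $-(j-1),-(j-3),\dots,j-1$. Fact (Y3) applies
to any two adjacent positions in a block.

Take a representation of the permutations of $\{0,\dots,m\}$ whose restriction to
$S_m$ contains $\rho_\alpha$, such as the regular one. Fix one copy of
$\rho_\alpha$ in it, and let $\varepsilon$ act as $-1$. Let $t_1$ be the layered
tableau whose blocks are all increasing. The \emph{amplitude} of a set of runs is
$\sum_wv_{t_1}\tau_w$.

Runs with the same length, final node, and final counters have the same
continuations. If a set of such runs has amplitude zero, it still does after any
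one continuation. We may discard such sets when computing amplitudes.

We store a position $i\le m$ as a block number and an offset, and a content
$\kappa$ as $\kappa+q$. All variables then fit in the counters. Copying, comparing,
and looping over them are ordinary deterministic counter routines, each using a
fixed number of spare counters. Three further routines give access to the tableau.

\emph{Multiplying by $J_i-\kappa$, for $|\kappa|\le q$.} Begin with a
deterministic routine in four stages.
\begin{enumerate}
\item Apply $(0\;i)$, using Eq.~\eqref{eq:Wheel}.
\item Rotate $m$ times. After the $j$th rotation, for each $j<i$, traverse a
marked idle edge.
\item Traverse a marked idle edge $|\kappa|$ times, using separate edges for the
two signs of $\kappa$.
\item Apply $(0\;i)$ again.
\end{enumerate}
Make two copies of its chart. Enter in the first and allow exit only from the
second. Beside each marked edge, add an edge that crosses from the first copy to
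the second. In stage 2 the crossing edge applies $\chi$. In stage 3 it applies
$\varepsilon$ if $\kappa>0$ and does nothing if $\kappa<0$.

A complete passage crosses exactly once. All complete passages have the same
length and final counters. Crossing after rotation $j$ yields
$(0\;i)(0\;j)(0\;i)=(j\;i)$. The crossings in stage 3 contribute $-\kappa$ in
total. The amplitude is therefore multiplied by $J_i-\kappa$.

\emph{Reading position $i$.} Guess $\kappa\in\{-q,\dots,q\}$ by counting upward
and stopping freely. Then multiply by $J_i-\kappa'$ for every other $\kappa'$ in
that range. For a fixed guess, all passages have the same length and final
counters. By (Y2), they send $v_t$ to:
\begin{align*}
v_t\prod_{\kappa'\ne\kappa}\bigl(\kappa_i(t)-\kappa'\bigr)~.
\end{align*}
This is nonzero exactly when $\kappa=\kappa_i(t)$. Each wrong guess can be
discarded, and the program continues with the true content in a counter.

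\emph{Exchanging positions $i$ and $i+1$ of a block.} Read $\kappa=\kappa_i(t)$.
Apply $(i\;\,i{+}1)=(0\;i)(0\;\,i{+}1)(0\;i)$, and then multiply by $J_i-\kappa$.
By (Y3), the transposition produces $a\,v_t+a'v_{t'}$ with $a'\ne0$. The last
factor removes $v_t$ and multiplies $v_{t'}$ by
$\kappa_{i+1}(t)-\kappa_i(t)\ne0$.

So, on input $v_t$, reading or exchanging leaves exactly one length and one set of
counter values with nonzero amplitude. That amplitude is a nonzero multiple of the
intended basis vector.

\subsection{Running the counter}

One pass of the main loop advances the content list like an odometer. Starting
from $j=1$, reverse block $j$ if it is decreasing and move on to block $j+1$. At
the first block that is not decreasing, replace the block by its lexicographic
successor and end the pass. To find the successor, locate the last ascent, exchange
its left entry with the last larger entry, and reverse the entries to the right of
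that position \cite{Knuth}. This takes a fixed number of variables, reads, and
exchanges of adjacent positions.

Each pass ends by restoring the counters to their initial values and returning to
the start node, which is visited at no other time. The passes list the layered
tableaux as $t_1,\dots,t_d$, with all blocks of $t_d$ decreasing. By induction over
the routine calls, for $j<d$ the runs that complete exactly $j$ passes have
amplitude zero at every length but one, say $L_j$. At that length the amplitude is
a nonzero multiple of $v_{t_{j+1}}$. Also $0=L_0<L_1<\cdots$.

There are two ways to treat a pass that reverses every block. In the first, it
enters a dead end. Extend the $v_t$ to a basis, and let $F(\tau)$ be the
coefficient of $v_{t_d}$ in $v_{t_1}\tau$. Then $S_F(L)$ is nonzero only at
$L=L_{d-1}\ge d-1$. Since $\Psi$ annihilates $S_F$:
\begin{align}
z^d\ \text{ divides }\ \Psi~.
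\label{eq:Nil}
\end{align}

In the second, that pass ends normally and returns $t_d$ to $t_1$, at a total
length $L_d\ge d$. Let $F(\tau)$ be the coefficient of $v_{t_1}$ in $v_{t_1}\tau$.
For some $\beta\ne0$ we have $S_F(jL_d)=\beta^j$, and $S_F$ vanishes at all other
lengths. Its least annihilator is $z^{L_d}-\beta$. Hence:
\begin{align}
\Psi\ \text{ has at least $d$ distinct nonzero roots.}
\label{eq:Cyc}
\end{align}

In either case, splitting $r$ makes $\Phi=\Psi$ by Lemma~\ref{lem:Probe}. Given
$n$, take the largest $q$ for which the construction has at most $n$ states. Then
$m=n-O(\sqrt n)$ and $q\ge\sqrt m$. Stirling's formula gives:
\begin{align*}
\ln d=m\ln q-O(m)\ge\tfrac12n\ln n-O(n)~.
\end{align*}
Appendix~\ref{app:Binary} recodes these machines in binary. The recoding
multiplies the number of states by a constant. It retains collapse time at least
$d$ in the first case and at least $d/2$ decay rates in the second. This
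establishes our last result.

\begin{Thm}
\label{thm:Fixed}
There are absolute constants $a$, $C$, and $c_0>0$ such that the following holds
for all large $n$. Among \eMs\ with at most $n$ states, at most $a$ symbols, and a
finite MSP, one has:
\begin{align*}
\nu_0(W)\ge\nu\ge n^{n/2}e^{-Cn}~,
\end{align*}
and one has at least $n^{n/2}e^{-Cn}$ distinct decay rates. Both statements hold
for binary \eMs\ with $n^{c_0n}$ in place of $n^{n/2}e^{-Cn}$.
\end{Thm}

\section{Conclusion}

For \eMs\ with finite MSPs, the worst-case length of the closed form in
Ref.~\cite{RC2} is now known exactly. Its possible modes can be read from the
matrices of Eq.~\eqref{eq:Z} without constructing any mixed states. There are at
most $D_n$ of them, and all can be present. The symmetry-collapse index can be
superexponential even for binary processes, so its analogy with Markov order does
not extend to its size.

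The results have limits. They concern exact formulas, and many amplitudes in our
examples may be extremely small. They do not exclude short approximations. For two
symbols, both worst cases are $n^{\Theta(n)}$, but we have not shown that the
constant in the exponent is $1/2$. Finally, the upper bound uses unifilarity. The
corresponding count for nonunifilar generators with finite MSPs is left open.

\appendix

\section{Binary Recoding}
\label{app:Binary}

\subsection{The code}

Take either machine of \S\ref{sec:Counter}, with $r$ split according to $\theta$.
Give the symbols of the unsplit machine distinct binary names of equal length. The
two halves of $r$ share one name. The \emph{payload} of a symbol is its name, a
\emph{probe bit}, and its name again. The probe bit distinguishes the halves of $r$
and is $0$ for every other symbol.

The codeword is $110$ followed by the payload bits, with a $0$ inserted after each.
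All codewords have the same length $\ell$, with the probe bit at the same position
$j$. Neither depends on $q$. The pattern $11$ occurs only at the start of a
codeword. Any window longer than $\ell$ therefore reveals the codeword boundaries.
For each probe bit in such a window, it also shows a complete copy of that symbol's
name.

The binary machine has states $(s,u)$, where $u$ is a proper prefix of a codeword
that $s$ can emit. It emits the next bit with the appropriate conditional
probability. It is unifilar and irreducible, with a bounded number of states for
each $s$. Its stationary process is the coded sequence with a uniformly random
offset.

Its MSP is finite. A word longer than $\ell$ parses uniquely into a partial
codeword, the code of a word $w$, and another partial codeword. The first part
produces one of finitely many vectors $v$ on the original states. Up to scale,
$vT^{(w)}$ is a point mass or some $vP_\sigma$. The last part applies one of
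finitely many linear maps.

\subsection{Entropy convergence}

Write $h'_\theta$ for the binary myopic entropy rate. Consider predicting bit
$\ell L+j$ from the preceding bits, with $L\ge1$. Those bits reveal the offset.

Suppose first that the predicted bit is not a probe bit. If the window contains no
probe bit of $r$, its probability and the prediction are those of the unsplit
machine. If it does contain one, the observer knows that the machine returns to the
hub after that codeword. The prediction then depends only on the bits after the
last such probe. Summing over the probe values gives a probability of the unsplit
machine. In both cases, the contribution to $h'_\theta(\ell L+j)$ is independent of
$\theta$.

The predicted bit is a probe bit exactly when the window starts at a codeword
boundary, which has probability $1/\ell$. The observer has then read $L$ symbols,
reaching a mixed state $\eta$, followed by a name. That name is $r$ with probability
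$\eta\cdot b$, and otherwise the probe bit is certain. The expected entropy given
$\eta$ is thus $\phi_\eta(\eta\cdot\theta)$ from Eq.~\eqref{eq:Probe}. This is also
the amount that splitting adds to $H(\eta)$.

Now compare two splittings and subtract the limits as $L\to\infty$. Writing
$\Delta'_\theta$ for the binary version of Eq.~\eqref{eq:Delta}, we obtain, for
$L\ge1$:
\begin{align}
\Delta'_\theta(\ell L+j-1)-\Delta'_{\theta'}(\ell L+j-1)
=\frac1\ell\bigl[\Delta_\theta(L)-\Delta_{\theta'}(L)\bigr]~.
\label{eq:Binary}
\end{align}
By Lemma~\ref{lem:Probe}, choose $\theta$ and $\theta'$ so that
$\Delta_\theta-\Delta_{\theta'}$ has least annihilator $\Psi$. The split into
persistent and ephemeral parts is linear and survives sampling along an arithmetic
progression. So Eq.~\eqref{eq:Binary} holds for each part separately.

Under Eq.~\eqref{eq:Nil}, the ephemeral part on the right is nonzero at some
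$L\ge d-1\ge1$. One of the two binary processes therefore has collapse time at
least $d$. Under Eq.~\eqref{eq:Cyc}, the right side has at least $d$ decay rates.
Each is the $\ell$th power of a decay rate of one of the two binary processes, so
one of them has at least $d/2$. Merging equivalent states gives the binary \eMs\ of
Theorem~\ref{thm:Fixed}.

\end{document}
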